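# EQUAL GAPS: A SHORT PROOF OF TOP-p BUDGET INFLATION AT THE KL OPTIMUM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Top-p sparse attention relies on an indexer to estimate how many tokens carry a prescribed share of the attention mass. The main theoretical result of CaliTopP shows that KL distillation cannot guarantee this estimate. On $n$ tokens, a one-parameter softmax indexer at its unique KL optimum can have perfect ranking and divergence $O(n^{-1/2})$, yet select $\Omega(n^{1/4})$ times the teacher's budget. We give a simpler proof by taking three equally spaced scores and moving equal amounts of mass from the middle score to the outer two. The proof uses no derivatives or asymptotic expansions, and its only analytic tool is $\log y\le y-1$. It also gives more. For every $p\in(0,1)$ and every integer $1\le k\le pn/10$, the teacher needs exactly one token, the KL optimum selects exactly $k+1$, and the divergence is at most $2k(1+\log n)/n$.

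## 1 INTRODUCTION

Long-context language models increasingly use a small indexer to choose which tokens enter attention. The indexer is commonly fitted to the dense attention distribution, called the teacher, by minimizing forward KL divergence (DeepSeek-AI, 2025; Zhou et al., 2026). Under top-p selection, its probabilities also determine how many tokens are kept. Proposition 1 of CaliTopP (Anonymous, 2026) shows that this number can exceed the teacher's by an unbounded factor, even when optimization is exact, the ranking is correct, and the loss tends to zero.

An example of this kind must meet three requirements at once. ❶ The over-selecting proxy must be the global KL optimum. ❷ The teacher must order the tokens as the proxy does. ❸ The divergence must vanish while the budget ratio grows. The original proof secures ❶ by a mass transfer proportional to the ratio of two logarithmic score gaps. That ratio then enters ❷ and ❸, which are checked through asymptotic estimates of the gaps and the probability levels.

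In this paper, we make the two gaps equal. The transfer becomes symmetric, so there is no ratio to solve for or estimate.

The paper makes two contributions:

- We give a short, self-contained proof of the inflation theorem, for the same type of indexer and every threshold $p$, with a unique global optimum and identical rankings, ties included (§4).
- We obtain exact budgets and a KL bound that is explicit at finite $n$ and independent of $p$. The divergence vanishes for any inflation factor $o(n/\log n)$.

Appendix A also derives the formulas specific to the original example, so that every clause of the original proposition is covered. The proof in §4 does not depend on it.

## 2 RELATED WORK

### 2.1 Top-p Selection and KL Fitting

Top-p truncation was introduced for text generation by Holtzman et al. (2020) and is used for attention in Twilight (Lin et al., 2025) and RTPurbo (Zhou et al., 2026). Related side effects of likelihood fitting are known. Dabah & Tirer (2024) find that temperature calibration can enlarge adaptive conformal prediction sets. Zucchet & Linderman (2026) show that a forward-KL-optimal softmax student exceeds its teacher's entropy by the residual divergence.

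Fitting a softmax scale amounts to matching the mean score; Mattei & Loureiro (2026) give a recent account. Our Lemma 1 states this classical fact as the Pythagorean identity for exponential families (Csiszár, 1975; Csiszár & Shields, 2004), and we include its proof. The perturbation we use is a mean-preserving spread in the sense of Rothschild & Stiglitz (1970).

### 2.2 The Inflation Theorem of CaliTopP

The closest work is Anonymous (2026, Appendix A), which contains the only earlier proof we know. For each $p\in(0,1)$ and all sufficiently large $n$, it constructs a full-support teacher and a softmax indexer with one trainable scale such that:

- the KL objective has a unique global minimizer;
- the optimal proxy has the teacher's ordering and ties;
- the divergence is $O(n^{-1/2})$ and the budget ratio is $\Omega(n^{1/4})$, with constants that may depend on $p$.

We take from that work the strategy of fixing a three-level proxy and perturbing it into a teacher with the same mean score. We also use its observation that many light tokens are needed to make up a small mass deficit. What is new here is the choice of levels and perturbation, and the shorter verification that this choice allows.

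## 3 WHY EQUAL GAPS SUFFICE

**What the Loss Measures.** Suppose the scores take the values $+1$, $0$ and $-1$, up to shift and scale. The optimal scale depends on the teacher only through its mean score, which is the mass of the top group minus the mass of the bottom group. Adding the same mass to both groups leaves the optimum unchanged.

**What the Cut Measures.** Let the top group be a single token whose probability falls short of $p$ by about $k$ middle tokens. Give that token the mass of $k$ middle tokens, and give the same mass to the bottom group. The resulting teacher needs one token, while the optimal proxy still needs $k+1$.

**Keeping the Order.** We spread the bottom group's new mass over $2k$ tokens. Each gains half the mass of a middle token, which is too little to overtake one.

## 4 THE EQUAL-GAP PROOF

Throughout, $p\in(0,1)$ and $\log$ is the natural logarithm. The budget $N_p(v)$ of a distribution $v$ on $\{1,\dots,n\}$ is the least number of tokens whose total $v$-mass is at least $p$. We write $\mathrm{KL}(a\,\|\,v)=\sum_i a_i\log(a_i/v_i)$. As in CaliTopP, a full-support distribution $v$ defines the indexer

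$$
q_\theta(i)=\frac{\exp(\theta s_i)}{\sum_j\exp(\theta s_j)},\qquad s_i=\log v_i,\qquad \theta>0, \tag{1}
$$

so that $q_1=v$.

### 4.1 Optimality from the Mean Score

**Lemma 1** (Pythagorean identity)**.** *Let $a$ and $v$ be full-support distributions, with $v$ not uniform, such that $\sum_i(a_i-v_i)\log v_i=0$. Then $\theta=1$ is the unique global minimizer of $\mathrm{KL}(a\,\|\,q_\theta)$.*

*Proof.* The quantity $\log(v_i/q_\theta(i))$ is an affine function of $\log v_i$, so its means under $a$ and $v$ agree. Applying $\log y\le y-1$ to $y=q_\theta(i)/v_i$, we get

$$
\mathrm{KL}(a\,\|\,q_\theta)-\mathrm{KL}(a\,\|\,v)
=\sum_i a_i\log\frac{v_i}{q_\theta(i)}
=\sum_i v_i\log\frac{v_i}{q_\theta(i)}
\ge\sum_i\big(v_i-q_\theta(i)\big)=0.
$$

Equality requires $q_\theta=v$, which forces $\theta=1$ because $v$ is not uniform. □

### 4.2 A Construction with Equally Spaced Scores

Let $n$ and $k$ be integers with $1\le k\le pn/10$. Put $m=n-2k-1$ and define $x$ by the linear equation

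$$
x+k=p\,(x+m+1). \tag{2}
$$

Since $n>10k$ and $(1-p)x=pn-2pk-k>7k$, we have

$$
m\ge 8k,\qquad x>7k. \tag{3}
$$

With $Z=x+m+2k/x$, define the proxy $v$ and the teacher $a$ by the following weights.

| Group | Number of tokens | Proxy weight $Zv_i$ | Teacher weight $Za_i$ |
|---|---|---|---|
| top | $1$ | $x$ | $x+k$ |
| middle | $m$ | $1$ | $1-2k/m$ |
| bottom | $2k$ | $1/x$ | $1/x+1/2$ |

All weights are positive by Eq. 3. The proxy weights sum to $Z$, and the teacher changes the three group totals by $+k$, $-2k$ and $+k$. Hence $a$ and $v$ are full-support distributions.

**Proposition 1** (Exact budget inflation at the KL optimum)**.** *For every $p\in(0,1)$ and all integers $n,k$ with $1\le k\le pn/10$, this teacher and the indexer of Eq. 1 have the following properties.*

*(i) The function $\theta\mapsto\mathrm{KL}(a\,\|\,q_\theta)$ attains its minimum on $(0,\infty)$ at $\theta^\star=1$ and nowhere else.*

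*(ii) The distributions $a$ and $q_{\theta^\star}$ have the same ordering and the same ties, and*

$$
N_p(a)=1,\qquad N_p(q_{\theta^\star})=k+1.
$$

*(iii) The optimal divergence satisfies*

$$
\mathrm{KL}(a\,\|\,q_{\theta^\star})\le\frac{2k(1+\log n)}{n}.
$$

*Proof.* **(i) The optimum.** On the three groups, $\log(Zv_i)$ equals $\log x$, $0$ and $-\log x$. Therefore

$$
\sum_i(a_i-v_i)\log v_i=\sum_i(a_i-v_i)\log(Zv_i)=\frac{k\log x-k\log x}{Z}=0.
$$

Lemma 1 gives $\theta^\star=1$ and $q_{\theta^\star}=v$.

**(ii) Ordering and budgets.** Both distributions are constant on each group. By Eq. 3, both decrease strictly from one group to the next:

$$
x>1>\frac1x,\qquad x+k>1-\frac{2k}{m}\ge\frac34>\frac1x+\frac12.
$$

Since $x+m<Z<x+m+1$, Eq. 2 gives

$$
x+k-1<pZ<x+k.
$$

The teacher's first token has weight $x+k$, so $N_p(a)=1$. The proxy's first $k$ tokens have weight $x+k-1$ and its first $k+1$ have weight $x+k$, so $N_p(v)=k+1$.

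**(iii) The divergence.** Consider each group's contribution to $Z\cdot\mathrm{KL}(a\,\|\,v)$. The top token contributes $(x+k)\log(1+k/x)\le k(1+k/x)\le 2k$. The middle tokens contribute negatively. Each of the $2k$ bottom tokens has $Za_i<1$ and $1<a_i/v_i<x$, so it contributes at most $\log x$. Thus

$$
\mathrm{KL}(a\,\|\,v)\le\frac{2k(1+\log x)}{Z}\le\frac{2k(x/n+\log n)}{Z}\le\frac{2k(1+\log n)}{n}. \tag{4}
$$

The second inequality is $\log(x/n)\le x/n-1$. The third uses $Z>x$ and $Z>7k+m>n$. □

To obtain the theorem of §2.2, take $k=\lceil n^{1/4}\rceil$. For each fixed $p$, this is at most $pn/10$ for all sufficiently large $n$, and then

$$
\mathrm{KL}(a\,\|\,q_{\theta^\star})=O(n^{-3/4}\log n)=O(n^{-1/2}),\qquad \frac{N_p(q_{\theta^\star})}{N_p(a)}>n^{1/4},
$$

with absolute constants. More generally, the divergence tends to zero whenever $k=o(n/\log n)$, whereas no budget ratio can exceed $n$. In particular, given any $\varepsilon,R>0$, fixing an integer $k\ge R$ and taking $n$ large yields a correctly ranked KL optimum with divergence below $\varepsilon$ and inflation above $R$.

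### 4.3 A Finite-Length Example

Let $n=32768$ and $p=0.9$, the values used in the numerical example of CaliTopP, and let $k=10$. Then $m=32747$, $x=294632$ and $pZ\approx294641.1$. The teacher's first token has weight $294642$, while the proxy needs $11$ tokens to pass the threshold. The first inequality of Eq. 4 bounds the divergence by $8.4\times10^{-4}$. The original example has budgets $507$ and $2048$, a ratio of about $4.04$, at divergence about $9.8\times10^{-4}$.

## 5 COMPARISON

**Steps Removed.** Table 1 compares what the two proofs require.

Table 1: The original proof and the equal-gap proof.

| Step | CaliTopP | This paper |
|---|---|---|
| Mass transfer | solved from a ratio of two log gaps | $(+k,-2k,+k)$ |
| Validity of the example | asymptotics of two gaps and three levels | $k\le pn/10$ |
| Optimality | two derivatives and strict convexity | $\log y\le y-1$ |
| Budgets | a separate tail lemma | read from the weights |
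| Divergence | chi-square bound, then limits of its terms | termwise bound at finite $n$ |

**Number of Levels.** Three levels is the fewest possible. If $a$ and $v$ have the same ordering and ties and at most two levels, then some scale $\theta>0$ gives $q_\theta=a$, and the KL optimum has no inflation.

**A Better Selector in the Same Family.** As in the original example, the family contains a good selector that the KL objective does not choose. Since $q_\theta(1)\to1$ as $\theta\to\infty$, every sufficiently large scale selects only the top token, whose teacher mass exceeds $p$.

**Differences between the Examples.** The original example has head masses placed symmetrically at $p\pm\delta$, and its ratios $a_i/v_i$ tend to $1$ uniformly. Ours has neither feature, and neither is a conclusion of the original proposition. Both are retained in Appendix A.

## 6 CONCLUSION

With three equally spaced scores, moving equal mass from the middle level to the outer two leaves the KL-optimal scale unchanged but can reduce the teacher's top-p budget to a single token. This gives an elementary proof of the CaliTopP inflation theorem, with exact budgets, an explicit range of validity, and stronger rates than originally stated. Like the original, the result is a worst-case statement about one query and one trainable scale.

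## A THE ORIGINAL PARAMETERS

Proposition 1 of CaliTopP is phrased in terms of its own example, so we also prove it in that form. The construction below is due to Anonymous (2026). Lemma 1 replaces its convexity argument, and the remaining steps condense its calculations.

Take integers $3\le r<n$ and $0<\delta<\min\{p/2,1-p\}$. Split the tokens into consecutive groups of sizes $1$, $r-1$ and $n-r$. Let $v$ be constant on each group, with group masses

$$
\big(p/2,\ \ p/2-\delta,\ \ 1-p+\delta\big).
$$

Put $g_1=\log(v_1/v_2)$, $g_2=\log(v_2/v_n)$ and $u=2\delta g_2/g_1$. Let $a$ be constant on each group, with group masses that differ from those of $v$ by $(-u,\ u+2\delta,\ -2\delta)$. Call the parameters *admissible* if, for both $a$ and $v$, the three per-token probabilities are positive and strictly decreasing.

**Proposition 2** (Anonymous, 2026, Proposition 1)**.** *Let $q_\theta$ be given by Eq. 1.*

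*(i) For admissible parameters, $\theta^\star=1$ uniquely minimizes $\mathrm{KL}(a\,\|\,q_\theta)$ over $\theta>0$.*

*(ii) For admissible parameters, $a$ and $q_{\theta^\star}$ have the same ordering and ties, $N_p(a)\le r$, and*

$$
N_p(q_{\theta^\star})=r+\left\lceil\frac{\delta(n-r)}{1-p+\delta}\right\rceil,
\qquad
\frac{N_p(q_{\theta^\star})}{N_p(a)}\ge1+\frac{\delta(n-r)}{r(1-p+\delta)}.
$$

*(iii) For fixed $p$, the choice $r=\lceil\sqrt n\rceil$, $\delta=n^{-1/4}$ is admissible for all sufficiently large $n$. It gives divergence $O(n^{-1/2})$ and budget ratio $\Omega(n^{1/4})$, with constants that may depend on $p$.*

*Proof.* **(i) The optimum.** We have $\sum_i(a_i-v_i)\log v_i=-ug_1+2\delta g_2=0$, so Lemma 1 applies.

**(ii) Ordering and budgets.** Admissibility gives the ordering and ties. The first $r$ tokens have mass $p+\delta$ under $a$ and $p-\delta$ under $v$. Each later token adds $(1-p+\delta)/(n-r)$ under $v$. This gives both budget statements, and division gives the ratio.

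**(iii) The rates.** The three levels of $v$ are $\Theta(1)$, $\Theta(n^{-1/2})$ and $\Theta(n^{-1})$. Both gaps are therefore $\frac12\log n+O(1)$, and $u=O(\delta)$. The group masses of $v$ are bounded away from zero, so $a_i/v_i=1+O(\delta)$ uniformly in $i$. This proves admissibility for large $n$, and also

$$
\mathrm{KL}(a\,\|\,v)\le\sum_i a_i\Big(\frac{a_i}{v_i}-1\Big)=\sum_i v_i\Big(\frac{a_i}{v_i}-1\Big)^2=O(\delta^2)=O(n^{-1/2}).
$$

By (ii), the budget ratio is $\Omega(\delta n/r)=\Omega(n^{1/4})$. □
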